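# Layer-wise lower bounds on robustness match randomized smoothing at quasi-polynomial size

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest guarantee of adversarial robustness divides the output margin of a network by the product of the spectral norms of its layers. This bound is deterministic and usually very loose. Randomized smoothing gives much stronger guarantees, but they are statistical. We prove that the first kind of guarantee can reproduce the second. Let $h$ be any two-class classifier on $\mathbb R^d$ evaluated by a Boolean circuit of size $S$, such as a network of any depth run in finite precision. For every noise level $\sigma$ there is a ReLU network, with all spectral norms at most one, whose output at every point of $[-M,M]^d$ is within $\varepsilon\sigma$ of the signed Gaussian smoothing radius of $h$, truncated at $K\sigma$. For fixed $\varepsilon$ and $K$ it has $N^{O(\log N)}$ neurons, where $N=2+S+d+M/\sigma$. As a consequence, every such classifier can be replaced by a network of quasi-polynomial size whose layer-wise bound is at least $r/(4\sqrt d)$ wherever the original has robustness $r$ in the cube. The results are unconditional. They concern the existence of networks and do not provide a training method.

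## 1 Introduction

A classifier is robust at an input if no small perturbation changes its decision. Peck et al. [2017] proposed to bound the smallest such perturbation one layer at a time, passing a radius from the output back to the input. They anticipated that the errors of this procedure would accumulate with depth, and their average bounds were seven to ten orders of magnitude below the perturbations they found. They asked how much the layer-wise approach loses, and how robustness trades off against accuracy.

For a given network the loss can be arbitrarily large. A designer, however, is free to choose the network. The important question is therefore what robustness and accuracy can be certified layer by layer by *some* network of moderate size.

The natural benchmark is randomized smoothing [Cohen et al., 2019]. It treats the classifier as a black box, so depth and architecture cost it nothing. A layer-wise bound, in contrast, charges for every operation: even making two copies of an activation costs a factor $\sqrt2$. One might expect that long computations cannot be certified in this way.

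We show that they can. For any two-class base classifier given by a circuit, and on any bounded domain, a plain ReLU network of quasi-polynomial size has a layer-wise bound that matches the smoothing radius, including its constant. The match holds up to a fixed multiple of the noise level, with an arbitrarily small fixed error relative to that level. It is pointwise, so it applies to all data distributions on the domain at once. To our knowledge, no bound subexponential in the dimension was known.

Section 2 reviews earlier work and Section 3 fixes the definitions. Section 4 states the main theorem and the three stages of its construction. Section 5 derives consequences, and Section 6 lists open problems. The proofs for Section 4 are in the appendices.

## 2 Related work

### 2.1 Certificates

The product of spectral norms appears in Szegedy et al. [2014], and Tsuzuku et al. [2018] train for the resulting certificate. Peck et al. [2017] use Frobenius norms and curvature estimates for the individual layers. We use the spectral form of the layer-wise bound, which is valid for ReLU layers.

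Anil et al. [2019] identified limits on the expressiveness of norm-constrained networks and proved universality for other matrix norms. Euclidean universality was established recently by Goujon [2026] for ReLU networks and by Murari et al. [2026] for several other architectures. These are the closest results to ours. They imply that a network matching the smoothing radius exists. But 1-Lipschitz functions shatter exponentially many points, so a theorem covering all of them cannot give a size subexponential in $d$. Our contribution is the size bound. Lemma B.2 is a quantitative universality statement, and we do not claim its qualitative content as new.

Cohen et al. [2019] found the sharp radius for Gaussian smoothing, and Salman et al. [2019] expressed it as a Lipschitz property. Levine and Feizi [2021] derandomized smoothing for the $\ell_1$ norm. For the special case of distance to a lattice, Aharonov and Regev [2005] replaced a test based on random noise by a deterministic spectral certificate.

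### 2.2 Borrowed techniques

Lemma B.1 adapts the catalyst argument for quantum algorithms of Belovs et al. [2024]. Tracking a computation through multilinear extensions, one line at a time, comes from interactive proofs [Fortnow and Lund, 1993]. Merging and thinning lists along a tree is familiar from Wagner [2002] and Lindsten et al. [2017]; here it must be done without expanding distances. Equation (3) is a Lipschitz filter of the kind used for black-box privacy [Linder et al., 2025]. Lemma B.4 is in the spirit of the central limit theorems of Dong et al. [2022].

## 3 Theoretical framework

We write $\|\cdot\|$ for the Euclidean norm, $\oplus$ for concatenation of vectors and $e_a$ for the basis vector indexed by $a$. A map is *nonexpansive* if it is 1-Lipschitz. The letter $g$ denotes a standard Gaussian vector, and $\Phi,\varphi$ are the standard normal distribution function and density. For a classifier $h$ and a data distribution $\mu$, let

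$$\Delta_{\rm adv}(x;h)=\inf\{\|\eta\|: h(x+\eta)\ne h(x)\},\qquad \rho_{\rm adv}(h)=\mathbb E_{x\sim\mu}\,\Delta_{\rm adv}(x;h).$$

### 3.1 Families of classifiers

A *circuit classifier* of size $S$ is a map $h:\mathbb R^d\to\{0,1\}$ of the following form. Each coordinate is converted to a bit string by an arbitrary measurable rule, such as floating-point rounding. A Boolean circuit with fan-in two and at most $S$ inputs and gates is then applied.

Put $h_v(x)=\mathbb E\,h(x+\sqrt v\,g)$. The *smoothed classifier* predicts 1 when $h_{\sigma^2}(x)>1/2$. The function $\sigma\Phi^{-1}(h_{\sigma^2})$ is nonexpansive [Salman et al., 2019], and its absolute value is the radius certified by Cohen et al. [2019]. Fix $K\ge1$ and let $\Psi$ be $\Phi^{-1}$ clipped to $[-K,K]$. We call

$$R_\sigma(x)=\sigma\,\Psi(h_{\sigma^2}(x))$$

the *signed smoothing radius*. Monte Carlo certification imposes such a truncation anyway. With $10^5$ samples and confidence $0.999$ it never reports more than $4\sigma$.

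A *normalized MLP* is a ReLU multi-layer perceptron $f:\mathbb R^d\to\mathbb R$ whose weight matrices $W_l$ have spectral norm at most one. Biases are unrestricted. Its layer-wise bound is

$$\Delta_{\rm adv}(x;\operatorname{sign}f)\ \ge\ \frac{|f(x)|}{\prod_l\|W_l\|}\ \ge\ |f(x)|.\tag{1}$$

### 3.2 Modules

A *module* is a composition of affine maps of norm at most one and ReLUs applied to single coordinates. Its *size* is the number of ReLUs plus the largest dimension used. Every module is nonexpansive. We use the following facts freely.

- Sizes at most add when modules are run in series or in parallel.
- If $G$ is a module and $t>0$, then $x\mapsto tG(x/t)$ is a module of the same size.
- If $G_1,\dots,G_k$ are modules with the same input and output dimensions, then $k^{-1/2}\bigoplus_jG_j$ and $k^{-1}\sum_jG_j$ are modules. To see this, start with the isometry $x\mapsto k^{-1/2}(x,\dots,x)$.
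- On a bounded domain, a scalar module of size $s$ equals a normalized MLP with $O(s^2)$ neurons. A coordinate passes unchanged through a ReLU if a large bias is added before it and removed afterwards.

For maps $u,v$ on a common set $X$, we write $u\Rightarrow v$ *with error $\eta$ and size $s$* if a module $G$ of size at most $s$ satisfies $\|G(u(x))-v(x)\|\le\eta$ for all $x\in X$. Errors at most add under composition.

### 3.3 Clouds and fingerprints

Let $\mathbb F$ be a field of prime order $q$. Index a string $z\in\{0,1\}^{2^m}$ by $a\in\{0,1\}^m$. Its *fingerprint* at a *seed* $r\in\mathbb F^m$ is

$$H_r(z)=\sum_a z_a\chi_a(r),\qquad \chi_a(r)=\prod_j\big(a_jr_j+(1-a_j)(1-r_j)\big).$$

Shorter strings use an initial segment of the seed. Concatenation satisfies

$$H_{(r,\lambda)}(z,z')=(1-\lambda)H_r(z)+\lambda H_r(z').\tag{2}$$

A *cloud* $\mathcal C$ with $n$ slots consists of a probability vector $(w_1,\dots,w_n)$ and strings $z_1,\dots,z_n$ of equal length. Its *measure* and its *encoding* are

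$$\nu(\mathcal C)=\sum_iw_i\delta_{z_i},\qquad E_r(\mathcal C)=\sum_i\sqrt{w_i}\;e_{(i,H_r(z_i))}.$$

The encoding is a unit vector of dimension $nq$, however long the strings are.

## 4 Layer-wise bounds that match smoothing

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and $K\ge1$ there is a constant $C$ with the following property. Let $h$ be a circuit classifier of size $S$ on $\mathbb R^d$, let $\sigma,M>0$, and put $N=2+S+d+M/\sigma$. There is a normalized MLP $f$ with at most $N^{C\log N}$ neurons such that*

$$|f(x)-R_\sigma(x)|\le\varepsilon\sigma\qquad\text{for all }x\in[-M,M]^d.$$

The starting point is that $2\sigma$ times the square root of the density of $x+\sigma g$ is a nonexpansive function of $x$, with values in $L^2$. There are three obstacles to using it. A discretization has exponential dimension. Evaluating $h$ gate by gate loses a factor exponential in the depth. Finally, the distance in $L^2$ saturates and does not by itself yield $\Phi^{-1}$. We describe one stage for each obstacle, going from the output to the input.

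### 4.1 The output stage

We split the Gaussian sample into $B$ independent, noisier samples. Suppose that each $J\subseteq[B]$ has a function $T_J$ of $z_J=(z_b)_{b\in J}$ with values in $[0,1]$. For $\beta>0$ define

$$A(z)=\operatorname{clip}_{[0,1]}\ \max_{I\subseteq[B]}\ \min_{J\subseteq I}\Big[T_J(z_J)+\tfrac\beta2\,(2|I|-|J|-B)\Big].\tag{3}$$

No single sample has much influence on $A$. A central limit argument then recovers the sharp Gaussian constant.

**Proposition 4.2.** *Fix $K$ and $\varepsilon$, and let $\beta$ be small enough for Lemma B.4. Fix $B$, $n$ and a finite set $\mathcal L\subset[0,1]$. Suppose each $T_J$ acts on strings of length $2^m$, takes values in $\mathcal L$, and has a circuit with at most $2^m$ gates. If $q\ge C'm2^m$, then on the set of all $B$-tuples of clouds with $n$ slots,*

$$(2+\varepsilon)\,q^{-m/2}\bigoplus_{r\in\mathbb F^m}\bigoplus_{b\le B}E_r(\mathcal C_b)\ \Rightarrow\ \Psi\Big(\int A\;d\nu(\mathcal C_1)\cdots d\nu(\mathcal C_B)\Big)$$

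*with error $\varepsilon$ and size $q^{m+C'}$. Here $C'$ depends only on the fixed quantities.*

### 4.2 The circuit stage

The output stage needs the values $T_J$. Encodings of distinct strings by all their fingerprints are almost equidistant, so appending a function of the string barely increases distances. The next result shows that a small module can do the appending.

**Proposition 4.3.** *Let $T$ be a function of $k=O(1)$ strings of length $2^m$, with $O(1)$ output bits, computed by a circuit with at most $2^m$ gates. Put*

$$Q(z)=q^{-m/2}\bigoplus_r e_{(H_r(z_1),\dots,H_r(z_k))},\qquad P(z)=q^{-m/2}\bigoplus_r e_{(H_r(z_1),\dots,H_r(z_k),T(z))}.$$

*Then $Q\Rightarrow P$ with error $O(m2^m/q)$ and size $m2^mq^{m+O(1)}$.*

The error is linear in the length of the computation, and a polynomially large field makes it small. This is where the exponential dependence on depth disappears.

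### 4.3 The input stage

From here on we scale so that $\sigma=1$, and pad so that $d\ge2$ is a power of two. Let $\Gamma\subset\mathbb R$ be a finite grid, and let $\langle y\rangle$ denote coordinatewise rounding to $\Gamma$. Name the elements of $\Gamma$ by distinct strings of length $2^{m_0}$. Points of $\Gamma^d$ are then strings of length $2^m$, where $m=m_0+\log_2d$.

**Proposition 4.4.** *Fix $s>0$ and $\varepsilon_1\in(0,1)$, and suppose $|\Gamma|,q\le N^{O(1)}$. There are a constant $n_0=n_0(s,\varepsilon_1)$, a number $D\le N^{O(\log N)}$, random clouds $\mathcal C_1(x),\dots,\mathcal C_D(x)$ with $n_0$ slots, and random modules $G_r$ of size $N^{O(\log N)}$, such that for all $x\in[-M,M]^d$, all seeds $r$ and all $j$,*

$$\mathbb E\,\Big\|G_r(x)-\frac{2s(1-\varepsilon_1)}{\sqrt D}\bigoplus_{i\le D}E_r(\mathcal C_i(x))\Big\|^2\le\varepsilon_1^2,\qquad \big\|\mathbb E\,\nu(\mathcal C_j(x))-\operatorname{law}\langle x+sg\rangle\big\|_1\le\varepsilon_1.$$

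*The clouds do not depend on $r$, and the modules do not depend on $x$.*

Randomness serves only to choose the weights. Every outcome is a module, so (1) is sound for every outcome.

## 5 Consequences

The first consequence is immediate from Theorem 4.1 and (1).

**Corollary 5.1.** *Let $f$ be as in Theorem 4.1 and let $\mu$ be any distribution on $[-M,M]^d$, with any labels. For every $r\in(\varepsilon\sigma,K\sigma]$, the accuracy of $\operatorname{sign}f$ certified by (1) at radius $r-\varepsilon\sigma$ is at least the accuracy certified by smoothing at radius $r$. Moreover,*

$$\rho_{\rm adv}(\operatorname{sign}f)\ge\mathbb E_\mu|R_\sigma|-\varepsilon\sigma.$$

With more classes, one can apply the theorem to the indicator of each class and subtract $\varepsilon\sigma$ from each output. At most one of these networks is positive at any point of the cube. This recovers the truncated one-versus-rest smoothing radius up to $2\varepsilon\sigma$.

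The second consequence compares the layer-wise bound with true robustness.

**Corollary 5.2.** *Let $h$ be a circuit classifier of size $S$, let $r>0$, and put $N=2+S+d+M/r$. Some normalized MLP $f$ with $N^{O(\log N)}$ neurons predicts $h(x)$ and satisfies $|f(x)|\ge r/(4\sqrt d)$ at every $x\in[-M,M]^d$ with $\Delta_{\rm adv}(x;h)\ge r$.*

*Proof.* Take $\sigma=r/(2\sqrt d)$, $K=1$ and $\varepsilon=1/6$. Markov's inequality gives $\Pr(\sigma\|g\|\ge r)\le1/4$. Hence $R_\sigma(x)$ has the correct sign and $|R_\sigma(x)|\ge\sigma\Phi^{-1}(3/4)>2\sigma/3$. ∎

The simulation cannot be reversed, as a simple example shows.

**Proposition 5.3.** *Let one class be the origin and the other the unit sphere. A normalized MLP of size polynomial in $d$ has layer-wise bound at least $0.49$ on both. If $R_\sigma$ has the correct sign and $|R_\sigma|\ge r$ on both, for any base classifier and any $\sigma$, then $r\le Kd^{-1/4}$.*

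*Proof.* Apply Lemma B.2 to $(a,b)\mapsto\sqrt{a^2+b^2}$ and compose along a binary tree to approximate $\|x\|-1/2$.

The second claim is clear if $\sigma\le d^{-1/4}$. Otherwise, let $u,u'$ be independent uniform unit vectors. The $\chi^2$ divergence of $u+\sigma g$ from $\sigma g$ is

$$\mathbb E\,e^{u\cdot u'/\sigma^2}-1\le e^{1/(2d\sigma^4)}-1\le\frac1{d\sigma^4}.$$

Thus $2\Phi(r/\sigma)-1\le1/(2\sqrt d\sigma^2)\le1/2$. In this range $2\Phi(t)-1\ge t/2$, so $r\le1/(\sqrt d\sigma)\le d^{-1/4}$. ∎

## 6 Conclusion and future work

On bounded domains and up to quasi-polynomial size, the product of spectral norms certifies everything that truncated Gaussian smoothing certifies for a two-class circuit, within any fixed fraction of the noise level. A loss that grows exponentially with depth can therefore be removed by changing the network.

The construction is far from practical. Its constants are very large, and we have not shown that polynomial size suffices. The extra logarithm in the exponent has two sources: the $q^m$ seeds, and the growth in the number of clouds over $\log d$ levels. Removing either would be of interest. It also remains open whether gradient-based training can find networks with comparable bounds.

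## A Proofs of the main results

When two arguments of a map $u$ are being compared, $\Delta u$ denotes the difference of its values. The results of Appendix B are independent of this appendix.

### A.1 The output stage

**Lemma A.1.** *For arbitrary $T_J$, changing one argument of $A$ changes its value by at most $\beta$. If $|T_J(z_J)-T_{[B]}(z)|\le\beta(B-|J|)/2$ for all $J$, then $A(z)=T_{[B]}(z)$.*

*Proof.* Let $I$ attain the maximum at $z$, and change $z_b$. The terms for $I\setminus\{b\}$ do not involve $z_b$, and each is at least a term for $I$ minus $\beta$. So $A$ decreases by at most $\beta$, and symmetry gives the first claim. For the second, the choice $I=[B]$ gives $A\ge T_{[B]}$, and the choice $J=I$ gives $A\le T_{[B]}$. ∎

*Proof of Proposition 4.2.* A *selection* $\tau$ consists of a set $J\subseteq[B]$ and one slot for each $b\in J$. A *record* consists of:

- probability vectors $w_1,\dots,w_B$ on $[n]$;
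- elements $a_{b,i}\in\mathbb F$ for $b\le B$ and $i\le n$;
- a label $T_\tau\in\mathcal L$ for each selection.

Let $a_\tau$ be the tuple of field elements selected by $\tau$. For a record put

$$u=(2+\varepsilon)\bigoplus_b\sum_i\sqrt{w_{b,i}}\,e_{(i,a_{b,i})},\qquad Q=\bigoplus_\tau e_{a_\tau},\qquad P=\bigoplus_\tau e_{(a_\tau,T_\tau)}.$$

Define a number $V$ by applying (3) to the labels, averaging over slots with the weights $w_1\otimes\dots\otimes w_B$, and applying $\Psi$. We claim that any two records satisfy

$$|\Delta V|^2+4K^2\|\Delta Q\|^2\le\|\Delta u\|^2+4K^2\|\Delta P\|^2.\tag{4}$$

Call $\tau$ a *conflict* if the records have the same $a_\tau$ and different $T_\tau$. Then $\|\Delta P\|^2-\|\Delta Q\|^2$ is twice the number of conflicts. Since $|\Delta V|\le2K$, inequality (4) holds whenever there is a conflict.

Suppose there is none. Each record defines $B$ distributions on $\Omega=[n]\times\mathbb F$, with mass $w_{b,i}$ at $(i,a_{b,i})$, and it labels the partial tuples formed from these points. The two labelings agree wherever both are defined. Extend them arbitrarily to a single labeling of all partial tuples over $\Omega$. Equation (3) then gives one function on $\Omega^B$, and the two values of $V$ are $\Psi$ of its means under the two product distributions. Lemmas A.1 and B.4 give $|\Delta V|\le\|\Delta u\|$. This proves (4).

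A record has $O(1)$ real parameters and $q^{O(1)}$ choices of discrete data. For any constant $\eta>0$, Lemma B.2 therefore gives $(u,2KP)\Rightarrow(V,2KQ)$ with error $\eta$ and size $q^{O(1)}$.

A tuple of clouds and a seed $r$ define a record, with $a_{b,i}=H_r(z_{b,i})$ and labels computed by the $T_J$. Its value $V$ does not depend on $r$ and is the target of the proposition. Let $\mathbf u,\mathbf P,\mathbf Q$ be the concatenations over $r$, scaled by $q^{-m/2}$. Running the modules in parallel and merging the copies of $V$ gives

$$(\mathbf u,2K\mathbf P)\Rightarrow(V,2K\mathbf Q)$$

with error $\eta$. Proposition 4.3, applied to each selection, gives $\mathbf Q\Rightarrow\mathbf P$ with error $\eta$ if $C'$ is large. Hence $(\mathbf u,2K\mathbf P)\Rightarrow(V,2K\mathbf P)$ with error $(1+2K)\eta$.

The norm $\|\mathbf P\|=(n+1)^{B/2}$ does not depend on $\eta$. For small enough $\eta$, Lemma B.1 yields $\mathbf u\Rightarrow V$ with error $\varepsilon$, at the cost of a constant factor in size. ∎

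### A.2 The circuit stage

*Proof of Proposition 4.3.* A *table* is a map $t:\mathbb F^m\to\mathbb F^{O(1)}$ with multilinear components. We encode it as $q^{-m/2}\bigoplus_re_{t(r)}$. A *step* chooses a coordinate direction and replaces $t$ by a table $t'$. On every line in that direction, the restriction of $t'$ must be a function of the line and of the restriction of $t$.

We first show that a step can be performed with error $2/q$ and size $q^{m+O(1)}$. Encode the restriction to a line by the unit vector $q^{-1/2}\bigoplus_{\lambda\in\mathbb F}e_{t(\lambda)}$. Restrictions are affine, so two distinct ones agree at no more than one point. Their encodings thus have squared distance at least $2(1-1/q)$. Any two encodings have squared distance at most $2$.

The map from the old encoding to $\sqrt{1-1/q}$ times the new one is therefore nonexpansive, on a set of $q^{O(1)}$ points. Lemma B.2 implements it with error $1/q$, and the scalar factor contributes at most another $1/q$. Run these modules in parallel on all $q^{m-1}$ lines, scaled by $q^{-(m-1)/2}$.

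Now start from the table with components $H_r(z_1),\dots,H_r(z_k)$. Append a work component, holding the fingerprint of the zero string, and $O(1)$ scratch components.

To read bit $a$ of a stored string, copy its component into a scratch component. Then substitute $r_j=a_j$ in that component for $j=1,\dots,m$. Each operation is a step, and afterwards the scratch component is constantly equal to the bit.

Give each gate its own address $c\in\{0,1\}^m$, and process the gates in topological order. For each gate, read its two inputs and add its output times $\chi_c(r)$ to the work component. This pointwise operation is a step. Finally, read the output bits and delete the other auxiliary components. The encoding is now $P(z)$, and we have used $O(m2^m)$ steps. ∎

### A.3 The input stage

We will take products of clouds along a binary tree. A product squares the number of slots and makes the weights less even. The next lemma repairs both effects at almost no cost in the Lipschitz constant.

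**Lemma A.2 (thinning).** *Let $\Lambda\ge2$ be an integer and $\theta\in(0,1)$. Put*

$$n=\lceil3\Lambda^2/\theta^8\rceil,\qquad\gamma=(1+\pi^2/\ln^2\Lambda)^{-1/2}.$$

*For every $L$ there are a random rule that turns a cloud $\mathcal C$ with $L$ slots into clouds $\mathcal C^1,\dots,\mathcal C^L$ with $n$ slots, and an associated random module $G$ of size $\operatorname{poly}(L,q,\Lambda,1/\theta)$. For every $\mathcal C$, $r$ and $j$ they satisfy*

$$\mathbb E\,\Big\|G(E_r(\mathcal C))-\frac\gamma{\sqrt L}\bigoplus_iE_r(\mathcal C^i)\Big\|^2=O(\theta^2),\qquad\|\mathbb E\,\nu(\mathcal C^j)-\nu(\mathcal C)\|_1=O(\theta^2),$$

*with absolute implied constants.*

*Proof.* **Splitting heavy slots.** Put $\omega=\theta^4/L$ and $t_j=\omega\Lambda^{j-1}$ for $j\ge0$. Let $u_0,u_1,\dots$ be unit vectors with disjoint supports, where $u_j$ has $\Lambda^j$ equal positive entries. For $a\in[0,1]$ define $c(a)=au_0$ if $a^2\le t_0$, and

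$$c(a)=a\,(u_j\cos\psi+u_{j+1}\sin\psi),\qquad\psi=\frac{\pi\ln(a^2/t_j)}{2\ln\Lambda},\qquad\text{if }t_j\le a^2\le t_{j+1}.$$

This curve is continuous, uses $O(\Lambda^2/\omega)$ coordinates, and has the following properties:

- $\|c(a)\|=a$, and its speed is at most $1/\gamma$;
- every squared entry is at most $t_{j+1}/\Lambda^j=\omega$;
- at most $1+2\Lambda^2a^2/\omega$ entries are nonzero.

Replace slot $i$ by *copies* $(i,l)$ that carry the string $z_i$ and have weights $c_l(\sqrt{w_i})^2$. The measure is unchanged, and at most $3\Lambda^2/\omega$ copies have positive weight.

**Distributing the copies.** Give every pair $(i,l)$ an independent uniform *address* in $[L]\times[n]$. These are the only random choices. A copy of positive weight *survives* if no other such copy has the same address. Conditional on its own address, it fails to survive with probability at most $3\Lambda^2/(\omega Ln)\le\theta^4$.

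The cloud $\mathcal C^j$ consists of the survivors with first address $j$, placed in the slots given by their second addresses, with weights normalized. Empty slots hold a fixed string. If there are no survivors, use a fixed cloud.

Let $X_j$ be $L$ times the total weight with first address $j$. Let $Y_j$ be $L$ times the part of that weight that does not survive, and put $Z_j=X_j-Y_j$. Then

$$\mathbb EX_j=1,\qquad\operatorname{Var}X_j\le L\omega=\theta^4,\qquad\mathbb EY_j\le\theta^4,$$

so $\mathbb E|Z_j-1|\le2\theta^2$. The copies with first address $j$, with weights multiplied by $L$, form a measure whose expectation is $\nu(\mathcal C)$. Its $\ell_1$ distance from $\nu(\mathcal C^j)$ is at most $Y_j+|Z_j-1|$. This proves the second estimate.

**The module.** For $a\in[0,1]$ and $y\in\mathbb F$, apply in each slot the map $ae_y\mapsto\gamma\,c(a)\otimes e_y$. It is nonexpansive: use the speed bound for equal values of $y$, and $\|c(a)\|=a$ for different ones.

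Next, for each address, take the coordinates of the copies assigned to it and apply $ae_{(i,l,y)}\mapsto ae_y$. This map is also nonexpansive. Both domains are unions of polynomially many segments, so Lemma B.2 implements all these maps with total error $O(\theta)$.

At an address holding several copies of positive weight, the input lies outside the domain of the second map. But $0$ is in that domain. So the output has norm at most that of the input, up to the implementation error. The result therefore differs from $\gamma L^{-1/2}\bigoplus_j\sqrt{Z_j}\,E_r(\mathcal C^j)$ by at most $(L^{-1}\sum_jY_j)^{1/2}+O(\theta)$. Since $(\sqrt{Z_j}-1)^2\le|Z_j-1|$, the first estimate follows. ∎

*Proof of Proposition 4.4.* Use a complete binary tree whose leaves are the coordinates. The cloud at leaf $i$ has one slot for each element of $\Gamma$, weighted by the law of $\langle x_i+sg_i\rangle$. Rounding does not increase Hellinger distance, so

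$$\|\Delta E_r\|^2\le2-2e^{-(\Delta x_i)^2/(8s^2)}\le(\Delta x_i)^2/(4s^2).$$

By Lemma B.2, $x_i\Rightarrow2sE_r$ with error $\theta$ and polynomial size.

Take $\theta=c_1/d$ and $\Lambda=(2d)^{c_2}$, where $c_1$ is a small constant and $c_2$ a large integer constant. Let $n$ and $\gamma$ be as in Lemma A.2, and put $L=\max(n,|\Gamma|)^2$. A node at height $l$ will hold $L^l$ clouds, and its module will approximate $2s\gamma^lL^{-l/2}\bigoplus_jE_r(\mathcal C_j)$.

At an internal node, pair the $j$-th cloud of the left child with the $j$-th cloud of the right child. Form their product by multiplying weights and concatenating strings, and pad it to $L$ slots. Its encoding is obtained by Lemma B.3, followed in each slot by the nonexpansive map

$$ae_{(y,y')}\mapsto ae_{(1-\lambda)y+\lambda y'}.$$

Here $\lambda$ is the next entry of the seed, as in (2). Implement both operations with error $\theta$. Then thin each product using fresh random choices, which are the same for all seeds.

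Let $\alpha_l$ bound the root mean square error of the module at height $l$. Nonexpansiveness and Minkowski's inequality give $\alpha_{l+1}\le\sqrt2\alpha_l+O(s\theta)$.

Let $\delta_l$ bound the $\ell_1$ distance between the expected measure of any cloud at height $l$ and the required product law. The two children use independent randomness, so the expectation of their product is the product of their expectations. Thus $\delta_{l+1}\le2\delta_l+O(\theta^2)$.

At the root both errors are $O((1+s)c_1)$, and $\gamma^{\log_2d}\ge1-O(c_2^{-2})$. Thin once more, now with a large constant $\Lambda$ and a small constant $\theta$. This leaves a constant number of slots. Suitable constants make both errors at most $\varepsilon_1$ and the accumulated scalar factor at least $1-\varepsilon_1$. A final contraction makes that factor exactly $1-\varepsilon_1$. The number of clouds and the total size are $L^{\log_2d}N^{O(1)}=N^{O(\log N)}$. ∎

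### A.4 Proof of Theorem 4.1

Recall that $\sigma=1$. It suffices to obtain error $O(K\varepsilon)$ with an absolute constant, for $\varepsilon\le1/2$. Put $\zeta=\varepsilon\varphi(K)$, and note that $\Psi$ is $1/\varphi(K)$-Lipschitz. Choose $\beta\le\zeta$ small enough for Lemma B.4. Put $t=\lceil2/\beta\rceil$, let $B$ be a large constant, and set $s^2=(1-\varepsilon)B$.

**Ideal labels.** Let $y_b=x+sg_b$ for $b\le B$, with independent $g_b$. For $|J|\ge B-t$, let $\bar y_J$ be the mean over $J$. Its covariance is $v_JI$, where $v_J=s^2/|J|$. For large $B$ we have $v_J\le1-\varepsilon/2$ and $v_J-v_{[B]}\le2t/B$. Put

$$T^*_J=h_{1-v_J}(\bar y_J).$$

Then $\mathbb ET^*_{[B]}=h_1(x)$. The difference $\bar y_J-\bar y_{[B]}$ is a centered Gaussian with covariance $(v_J-v_{[B]})I$, independent of $\bar y_{[B]}$. Hence $\mathbb E[T^*_J\mid\bar y_{[B]}]=T^*_{[B]}$. Since $h_v$ is $v^{-1/2}$-Lipschitz, Gaussian concentration gives

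$$\Pr\big(|T^*_J-T^*_{[B]}|>\beta/4\big)\le2\exp\Big(-\frac{\beta^2\varepsilon B}{32t}\Big).$$

There are at most $(B+1)^t$ such sets $J$. Fix $B$ so large that the union of these events has probability at most $\zeta$.

**Computable labels.** Let $\Gamma$ have spacing $c/\sqrt d$ and extend a distance $c^{-1}\sqrt{\log d}$ beyond $[-M,M]$, for a small constant $c$. Put $z_b=\langle y_b\rangle$. With probability at least $1-\zeta$, replacing every $y_b$ by $z_b$ changes each $T^*_J$ by at most $\beta/16$.

There are at most $|\Gamma|^{Bd}$ tuples of grid points. By Hoeffding's inequality and a union bound, there are polynomially many fixed noise vectors whose empirical average approximates $h_{1-v_J}(\bar z_J)$ within $\beta/32$ for all of them. Let $T_J$ be this average, rounded to a multiple of $\beta/32$ in $[0,1]$. Set $T_J=0$ if $|J|<B-t$.

For a fixed noise vector, the bits that $h$ reads from one coordinate depend only on $B$ elements of $\Gamma$. A lookup table of polynomial size computes them. Thus each $T_J$ has a circuit with $N^{O(1)}$ gates. Pad the names of grid elements with zeros so that $2^m$ exceeds this number, keeping $m=O(\log N)$.

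With probability at least $1-2\zeta$, we have $|T_J-T^*_J|\le\beta/8$ and $|T_J-T_{[B]}|\le\beta/2$ whenever $|J|\ge B-t$. The hypothesis of Lemma A.1 is automatic for smaller $J$. Consequently

$$|\mathbb EA(z_1,\dots,z_B)-h_1(x)|\le3\zeta.\tag{5}$$

**Assembly.** Put $k=\lceil B/\zeta^2\rceil$ and $\varepsilon_1=\zeta/B$. Choose a prime $q=N^{O(1)}$ large enough for Proposition 4.2 with $n=kn_0$. Take $Bk$ independent copies of the construction in Proposition 4.4, arranged in $B$ groups of $k$.

For $j\le D$, let $\mathcal C_{j,b}$ be the union of the $j$-th clouds in group $b$, on disjoint slots and with weights divided by $k$. Define

$$\bar A_j=\int A\,d\nu(\mathcal C_{j,1})\cdots d\nu(\mathcal C_{j,B}).$$

This is a function of $Bk$ independent clouds, each of which can change it by at most $1/k$. The Efron–Stein inequality gives $\operatorname{Var}\bar A_j\le B/k\le\zeta^2$. By independence and Proposition 4.4, its mean is within $B\varepsilon_1=\zeta$ of the expectation in (5). Hence

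$$\mathbb E\,|\Psi(\bar A_j)-R_1(x)|\le5\varepsilon.\tag{6}$$

Run all the input modules, for all seeds, and concatenate their outputs with the factor $(q^mBk)^{-1/2}$. Up to root mean square error $\varepsilon_1$, the result is

$$\frac a{\sqrt D}\bigoplus_j\Big[(2+\varepsilon)q^{-m/2}\bigoplus_r\bigoplus_bE_r(\mathcal C_{j,b})\Big],\qquad a=\frac{2\sqrt{1-\varepsilon}\,(1-\varepsilon_1)}{2+\varepsilon}=1-O(\varepsilon).$$

Apply the module of Proposition 4.2, scaled by $a/\sqrt D$, to each bracket. Sum the outputs with weights $D^{-1/2}$ and clip to $[-K,K]$ using two ReLUs. This gives a random module $F$ of size $N^{O(\log N)}$. By (6), it satisfies $\mathbb E|F(x)-R_1(x)|=O(K\varepsilon)$ for every $x$ in the cube.

Finally, the cube has an $\varepsilon$-net with $\exp(O(d\log N))$ points. By Hoeffding's inequality, some average of $O(d\log N)$ independent copies of $F$ is within $O(K\varepsilon)$ of $R_1$ on the whole net. Both functions are nonexpansive, so the estimate extends to the cube. Convert this average to a normalized MLP as in Section 3.2. ∎

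## B Auxiliary results

**Lemma B.1 (cancellation).** *Suppose $(u,c)\Rightarrow(v,c)$ with error $\eta$ and size $s$, and $\|c\|\le\rho$ everywhere. Then, for every integer $k\ge1$, we have $u\Rightarrow v$ with error $\eta\sqrt k+\rho/\sqrt k$ and size $O(ks)$.*

*Proof.* Prepare $k$ registers containing $u/\sqrt k$ and one shared register. Apply the given module, scaled by $1/\sqrt k$, to each register in turn together with the shared one.

If the shared register started at $c/\sqrt k$, the final state would be within $k\eta/\sqrt k$ of $(v,\dots,v,c)/\sqrt k$. Starting it at $0$ changes the final state by at most $\rho/\sqrt k$, because the whole procedure is nonexpansive. Discard the shared register and sum the others with weights $1/\sqrt k$. ∎

The map $c$ need not be continuous, or even a function of $u$.

**Lemma B.2 (interpolation).** *Suppose $\|\Delta v\|\le\|\Delta u\|$ on $X$. Suppose $u(X)$ has diameter at most $\rho$, and its $\eta$-separated subsets have at most $n$ points, where $0<\eta\le\rho$. Then $u\Rightarrow v$ with error $3\eta$ and size polynomial in $n$, $\rho/\eta$ and the dimensions of $u$ and $v$.*

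*Proof.* Choose points $x_1,x_2,\dots$ whose images form a maximal $\eta$-separated set. It suffices to obtain error $\eta$ on these points. Translate so that $v(x_1)=0$. Put $\theta=\eta/(2\rho)$ and $t^2=\theta\eta^2/(2n)$.

We define maps $p^\pm$ with one coordinate for each pair $i<j$. Let $p^-_{ij}$ equal $t$ at $x_j$ and $0$ elsewhere. For the pair $x_i,x_j$ put

$$s_{ij}=\|\Delta u\|^2-(1-\theta)^2\|\Delta v\|^2-\|\Delta p^-\|^2\ \ge\ \theta\eta^2-2nt^2=0.$$

Let $p^+_{ij}$ equal $s_{ij}/(2t)$ at $x_i$ and $0$ elsewhere, and set $p=p^+-p^-$. Then $\operatorname{ReLU}(p)=p^+$. For the pair $x_i,x_j$ we have $\|\Delta p\|^2=\|\Delta p^+\|^2+\|\Delta p^-\|^2+s_{ij}$, and therefore

$$\|\Delta u\|^2+\|\Delta p^+\|^2=(1-\theta)^2\|\Delta v\|^2+\|\Delta p\|^2.$$

A distance-preserving map between subsets of Euclidean spaces extends to an affine map of norm at most one. Following this extension by ReLUs gives $(u,p^+)\Rightarrow((1-\theta)v,p^+)$ with no error. Since $\|p^+\|\le\sqrt n\rho^2/(2t)$, Lemma B.1 cancels $p^+$ with error $\eta/2$ at polynomial cost. Finally, $\theta\|v\|\le\eta/2$. ∎

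**Lemma B.3 (products).** *On pairs of unit vectors in $\mathbb R^n$, we have $(a,b)\Rightarrow a\otimes b$ with error $\eta$ and size $\operatorname{poly}(n,1/\eta)$.*

*Proof.* For unit vectors,

$$\|\Delta a\|^2+\|\Delta b\|^2-\|\Delta(a\otimes b)\|^2=\tfrac12\|\Delta a\|^2\|\Delta b\|^2=\sum_{i,j}\tfrac12(\Delta a_i)^2(\Delta b_j)^2.$$

The kernel $k(\xi,\xi')=\frac12(\xi_1-\xi_1')^2(\xi_2-\xi_2')^2$ on $[-1,1]^2$ is a symmetric bilinear form in finitely many monomials. Diagonalizing it gives fixed polynomial maps $U,V$ with

$$k(\xi,\xi')=2V(\xi)\cdot V(\xi')-2U(\xi)\cdot U(\xi').$$

As $k(\xi,\xi)=0$, it follows that $k=\|\Delta U\|^2-\|\Delta V\|^2$. As $k\ge0$, Lemma B.2 gives $U\Rightarrow V$ with error $\eta'$ and size $\operatorname{poly}(1/\eta')$.

Let $\mathbf U=\bigoplus_{ij}U(a_i,b_j)$, and define $\mathbf V$ likewise. The map $(a,b,\mathbf V)\mapsto(a\otimes b,\mathbf U)$ preserves distances, so it is realized by an affine module. Therefore $(a,b,\mathbf V)\Rightarrow(a\otimes b,\mathbf V)$ with error $n\eta'$. Since $\|\mathbf V\|=O(n)$, Lemma B.1 applies with $\eta'$ a small multiple of $\eta^2/n^2$. ∎

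**Lemma B.4.** *For every $K\ge1$ and $\varepsilon>0$, all sufficiently small $\beta$ have the following property. Let $\Omega$ be finite, and let $A:\Omega^B\to[0,1]$ change by at most $\beta$ when one argument changes. Then any product distributions $p,p'$ satisfy*

$$|\Psi(\mathbb E_pA)-\Psi(\mathbb E_{p'}A)|\le(2+\varepsilon)\delta,\qquad\delta^2=\sum_b\big\|\sqrt{p_b}-\sqrt{p'_b}\big\|^2.$$

*Proof.* **An infinitesimal bound.** Put $I=\varphi\circ\Phi^{-1}$. Under any product distribution, let $s_b$ be a centered function of coordinate $b$, with $\sum_b\mathbb Es_b^2=1$. We claim that

$$\Big|\mathbb E\Big[A\sum_bs_b\Big]\Big|\le I(\mathbb EA)+O(\sqrt\beta).\tag{7}$$

Write $s_b=X_b+Y_b$, where $X_b$ is the centered version of $s_b1\{|s_b|\le\sqrt\beta\}$. Conditioning on the other coordinates gives

$$|\mathbb E[AY_b]|\le\tfrac\beta2\,\mathbb E|Y_b|\le\sqrt\beta\;\mathbb Es_b^2.$$

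The sum $X=\sum_bX_b$ has variance $v\le1$, and we may assume $v>0$. The mean central limit theorem for independent centered variables [Goldstein, 2010] provides a coupling with a standard normal $Z$ such that

$$\mathbb E|X-\sqrt vZ|=O\Big(v^{-1}\sum_b\mathbb E|X_b|^3\Big).$$

This is $O(\sqrt\beta)$ because $|X_b|\le2\sqrt\beta$. Also $|\mathbb E[AZ]|\le I(\mathbb EA)$, since the extreme case for a given mean is the indicator of a tail of $Z$. This proves (7).

**Integration.** If $\delta\ge K$, the lemma is trivial. Otherwise, first replace $p_b$ by $p'_b$ in every coordinate where $\|\sqrt{p_b}-\sqrt{p'_b}\|>\beta^{1/4}$. There are at most $\delta^2/\sqrt\beta$ such coordinates. So $\Psi(\mathbb EA)$ changes by at most $\sqrt\beta K\delta/\varphi(K)$.

In the remaining coordinates, move $\sqrt{p_b}$ to $\sqrt{p'_b}$ along great circles, simultaneously and in unit time. The angles $\theta_b$ satisfy $\|\theta\|\le(1+\sqrt\beta)\delta$. At interior times the scores $\dot p_b/p_b$ are centered and have variances $4\theta_b^2$. By (7),

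$$\Big|\frac d{dt}\mathbb EA\Big|\le2\|\theta\|\big(I(\mathbb EA)+O(\sqrt\beta)\big).$$

Where $\Psi$ is not constant, $\Psi'=1/I$ and $I\ge\varphi(K)$. The total change is therefore at most $\big(2+O(K\sqrt\beta/\varphi(K))\big)\delta$, which proves the lemma for small $\beta$. ∎
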